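\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,times}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\e}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cp}{\operatorname{cap}}
\newcommand{\pf}[1]{\par\medskip{\em Proof of #1}.}

\title{On recovery of sequences from arbitrary subsequences:\\
the critical order of single point spectrum degeneracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper asks which subsequences determine a square-summable sequence whose Z-transform vanishes at one point of the unit circle at the rate $\exp(-c|\omega|^{-q})$. For an arbitrary set of observation times, we give a formula for the critical order $q_*$: robust linear recovery is possible if $q>q_*$, and uniqueness fails if $q<q_*$. The case $q=q_*$ is not settled in general. The sets with finite critical order are characterized in terms of logarithmic capacity. It is also shown that recovery requires observations of upper logarithmic density at least $1/(q+1)$, and that this bound is attained.
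\end{abstract}

\section{Introduction}

A sequence can be predicted from its past if its Z-transform vanishes at one point of the unit circle at the rate $\exp(-c|\omega|^{-q})$ with $q>1$; explicit predictors were found in \cite{D12}. Dokuchaev \cite{D18} used them to construct dense classes of square-summable sequences that can be recovered from a periodic subsequence. He extended this to sparse non-periodic subsequences in \cite{D19}. In both papers the degeneracy is imposed on re-indexed subsequences, so that the class is fitted to the observations. This leaves open the underlying question: if the sequence itself has a spectrum degeneracy of order $q$, which of its subsequences determine it?

Let $\Lambda$ be the set of observation times. Equivalently, one asks whether a stationary process with the spectral density $\exp(-c|\omega|^{-q})$ is linearly determined by its values on $\Lambda$. According to \cite{OU}, problems of this type go back to Kolmogorov. There are three classical results.
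\begin{itemize}
\item If $\Lambda$ is a half-line, then the answer is positive exactly for $q\ge1$, by the Szeg\H{o}--Kolmogorov theorem.
\item If the missing times have exponent of convergence $s<1$, then the answer is positive for $q>s/(1-s)$, by Mandelbrojt's theorem; see \cite{Man} and \cite[Appendix II]{Lev}.
\item If the point of degeneracy is replaced by an arc on which the Z-transform is zero, then the Beurling--Malliavin theorem \cite{BM} gives the critical length of the arc for every $\Lambda$.
\end{itemize}
More recently, Olevskii and Ulanovskii \cite{OU} showed that prediction under a monotone deep zero survives the loss of a set of past times $-k$ with $\sum k^{-1/2}<\infty$. Rates of prediction from the complete past were found in \cite{BKS}.

The present paper obtains a counterpart of the Beurling--Malliavin theorem for degeneracy at a single point. No regularity of $\Lambda$ is assumed. We associate with $\Lambda$ a function $W$ that bounds, at every scale, the degeneracy of a nonzero sequence vanishing on $\Lambda$. On dyadic scales, this bound is attained up to an arbitrary summable sequence of factors (Theorem \ref{ThW}). The growth of $W$ gives the critical order $q_*(\Lambda)$ (Theorem \ref{ThQ}), which can also be computed from the Lebesgue constants of finite sets of missing times (Theorem \ref{ThN}). We then find the least upper logarithmic density of observations that allows recovery, namely $1/(q+1)$ (Theorem \ref{ThD}), and describe geometrically all sets with $q_*(\Lambda)<\infty$ (Theorem \ref{ThC}). At $q=q_*(\Lambda)$ both outcomes occur, and our tests do not always decide between them.

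\subsubsection*{Some definitions and notations}

We write $\ell_p=\ell_p(\ZZ)$ for the spaces of complex sequences. The Z-transform of $x\in\ell_2$ is
$X(e^{i\omega})=\sum_k x(k)e^{-ik\omega}$.
Let $\beta\in(-\pi,\pi]$, and let $h:(0,\pi]\to[0,\infty)$ be convex and non-increasing. We denote by $\X_\beta(h)$ the Hilbert space of all $x\in\ell_2$ such that
\[
\|x\|_h^2=\int_{-\pi}^{\pi}|X(e^{i(\beta+\omega)})|^2e^{2h(|\omega|)}d\omega<\infty .
\]
It is dense in $\ell_2$. For $h(\omega)=c|e^{i\omega}-1|^{-q}$ with $q,c>0$, we denote this space by $\X_\beta(q,c)$. The classes with single point degeneracy used in \cite{D18} are balls in these spaces, for an equivalent norm.

For $z\in\C$, we always write $y=\operatorname{Im}z$. The symbol $\#$ denotes cardinality, $|\cdot|$ applied to a subset of $\R$ denotes Lebesgue measure, and $\cp$ denotes logarithmic capacity. The Riesz measure of a subharmonic function $u$ is $\Delta u/2\pi$. We refer to \cite{Ran} for potential theory. The letter $C$ denotes positive constants that may change from line to line and do not depend on the scale parameters $r$, $R$, $j$.

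For $B\subset\ZZ$, let $\mu_B$ be Lebesgue measure restricted to $\bigcup_{k\in B}[k-\frac12,k+\frac12]$. Given $\Lambda\subset\ZZ$, we set
\[
\Gamma=\ZZ\setminus\Lambda,\qquad
E=\bigcup_{k\in\Gamma\setminus\{0\}}[k-\tfrac12,k+\tfrac12],\qquad
\mu=\mu_{\Gamma\setminus\{0\}} .
\]
We assume throughout that the set $\Gamma$ of missing times is infinite. If it is finite, then $\Lambda$ determines the members of every $\X_\beta(q,c)$, because a nonzero trigonometric polynomial has only zeros of finite order.

\section{Preliminary results: uniqueness and admissible measures}

\begin{definition}\label{defR}
We say that $\X_\beta(h)$ is recoverable from $\Lambda$ if, for any $k\in\ZZ$ and $\e>0$, there exist a finite set $\Lambda'\subset\Lambda$, numbers $\lambda_s$, and $\rho>0$ such that
\[
\Big|x(k)-\sum_{s\in\Lambda'}\lambda_s\big(x(s)+\xi(s)\big)\Big|\le\e
\quad\text{whenever}\quad \|x\|_h\le1,\quad \|\xi\|_{\ell_\infty}\le\rho .
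\]
\end{definition}
As in \cite{D18}, the recovery is linear, uniform, and robust with respect to truncation and to a noise $\xi$.

\begin{lemma}\label{LU}
The space $\X_\beta(h)$ is recoverable from $\Lambda$ if and only if it contains no nonzero sequence vanishing on $\Lambda$.
\end{lemma}

\begin{definition}\label{defW}
A compactly supported measure $\sigma$ with $0\le\sigma\le\mu$ is called admissible if the function
\[
u_\sigma(z)=1+\int\log\Big|1-\frac zt\Big|\,d\sigma(t)
\]
is non-negative on $\R$. For $R\ge1$, we set
\[
W(R)=\sup\{u_\sigma(iR):\ \sigma\text{ is admissible and supported in }[-R,R]\}.
\]
\end{definition}
Thus $W(R)$ is the value of a linear program that involves only the missing times in a finite window. It is non-decreasing in $R$, and $1\le W(R)\le1+\pi R$.

\begin{lemma}\label{LA}
Let $\sigma$ be admissible, $u=u_\sigma$, and $M(r)=\max_{|z|\le r}u(z)$. Then $u$ is continuous, subharmonic and non-negative in $\C$, and the following holds with an absolute constant $C$.
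\begin{itemize}
\item[(i)] $1\le M(r)\le Cu(ir)\le C(1+\pi r)$, and $\sigma([-r,r])\le M(3r)$.
\item[(ii)] In each of the half-planes $\pm y>0$, $u$ is the Poisson integral of its values on $\R$. In particular, $u(ir)/r$ is non-increasing in $r$.
\item[(iii)] If $\sigma$ is supported in $[-R,R]$, then $u(z)\ge u(iR)/C$ whenever $|y|\ge R/2$ or $|z|\ge3R$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{LS}
For every $R\ge1$, there is an admissible $\sigma$ supported in $[-R,R]$ that coincides with $\mu$ on the set $\{t\in[-R,R]:u_\sigma(t)>1/4\}$.
\end{lemma}
These measures are a variant of Rakhmanov's constrained equilibrium measures \cite{Rak}.

\section{The main results: recoverability from arbitrary subsequences}

We measure the degeneracy of a nonzero $x\in\ell_2$ at the point $\beta$ by the function
\[
\Phi_x(R)=-\log\int_0^\infty|X(e^{i(\beta+\omega)})|e^{-R\omega}d\omega,\qquad R\ge1 .
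\]

\begin{theorem}\label{ThW}
Let $\Lambda$ and $\beta$ be given.
\begin{itemize}
\item[(i)] If a nonzero $x\in\ell_2$ vanishes at all but finitely many points of $\Lambda$, then there is $C>0$ such that $\Phi_x(R)\le CW(R)$ for all $R\ge1$.
\item[(ii)] Let $k_0\in\Gamma$, and let $\e_j\ge0$ be such that $\sum_{j\ge0}\e_j<\infty$. Then there exists $x\in\ell_1$ vanishing on $\Lambda$ such that $x(k_0)\ne0$ and, for all $j\ge0$,
\begin{equation}\label{ext}
|X(e^{i(\beta+\omega)})|\le e^{2^j|\omega|-\e_jW(2^j)}\quad(\omega\in\R),\qquad
|x(k)|\le e^{-\e_jW(2^j)}\quad(|k|\ge2^{j+2}).
\end{equation}
In particular, $\Phi_x(2^j)\ge\e_jW(2^j)-2$ for all $j\ge0$.
\end{itemize}
\end{theorem}
By (ii), there is no set $\Lambda$ for which $W$ can be replaced in (i) by a function $W_1\ge1$ with $\liminf_j W_1(2^j)/W(2^j)=0$.

Let us define
\[
\alpha(\Lambda)=\liminf_{R\to\infty}\frac{\log W(R)}{\log R}\in[0,1],\qquad
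q_*(\Lambda)=\frac{\alpha(\Lambda)}{1-\alpha(\Lambda)}\in[0,\infty].
\]

\begin{theorem}\label{ThQ}
Let $\varphi(R)=\inf_{0<\omega\le\pi}(h(\omega)+R\omega)$.
\begin{itemize}
\item[(i)] If $\sup_{R\ge1}\varphi(R)/W(R)=\infty$, then $\X_\beta(h)$ is recoverable from $\{k\in\Lambda:|k|>s\}$ for every $s$.
\item[(ii)] If $\sum_{j\ge0}\varphi(2^j)/W(2^j)<\infty$, then $\X_\beta(h)$ is not recoverable from $\Lambda$.
\end{itemize}
In particular, for all $\beta$ and $c>0$, the space $\X_\beta(q,c)$ is recoverable from $\Lambda$ if $q>q_*(\Lambda)$, and it contains a nonzero sequence vanishing on $\Lambda$ if $q<q_*(\Lambda)$.
\end{theorem}

The same number is the critical exponent in Bernstein's weighted approximation problem on an arbitrary infinite set of integers.

\begin{corollary}\label{CB}
Let $0<a<1$, and consider the space of functions on $\Gamma$ with the norm $(\sum_{k\in\Gamma}|f(k)|^2e^{-2|k|^a})^{1/2}$. The polynomials are dense in this space if $a>\alpha(\Lambda)$, and they are not dense if $a<\alpha(\Lambda)$.
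\end{corollary}

These statements are related to earlier work as follows. Mandelbrojt's condition corresponds to the trivial bound
\begin{equation}\label{count}
W(R)\le1+\mu([-R,R])\log(3R).
\end{equation}
General criteria of uniqueness for entire functions, in terms of families of test functions, are due to Khabibullin; see \cite{Kh} for the Bernstein spaces. General criteria in Bernstein's problem, in terms of auxiliary entire functions or their zero sets, are given in \cite{dB,Pol}. For log-convex weights on unions of intervals, that problem can be decided by harmonic measure; see \cite{BS} and the work of Levin described there. In Theorem \ref{ThQ}, the function $W$ does not depend on the weight and is computed separately at each scale. The discreteness of time enters through the constraint $\sigma\le\mu$.

\subsubsection*{The critical density of observations}

The upper logarithmic density of $\Lambda$ is
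\[
D(\Lambda)=\limsup_{R\to\infty}\frac1{2\log R}\sum_{k\in\Lambda,\ 0<|k|\le R}\frac1{|k|}.
\]
It equals $1/2$ for a half-line. The next theorem gives the analog of the Nyquist rate for single point degeneracy.

\begin{theorem}\label{ThD}
\begin{itemize}
\item[(i)] We have $\alpha(\Lambda)\ge1-D(\Lambda)$. Hence, if $\X_\beta(q,c)$ is recoverable from $\Lambda$, then
\[
D(\Lambda)\ge\frac1{q+1}.
\]
\item[(ii)] For every $q>0$, there is a set with $D(\Lambda)=1/(q+1)$ from which $\X_\beta(q,c)$ is recoverable for all $\beta$ and $c>0$.
\item[(iii)] Suppose that the number of $k\in[-R,R]$ such that exactly one of $k,k+1$ belongs to $\Lambda$ is $o(\log R)$. Then $q_*(\Lambda)=1/D(\Lambda)-1$.
\end{itemize}
\end{theorem}

For prediction, where $\Lambda$ consists of negative times, the observed logarithmic share of the past is $2D(\Lambda)$. It must therefore be at least $2/(q+1)$. By (iii), any share $d$ with $2/(q+1)<d<1$ is enough if it is suitably placed. For example, one can observe the times $-k$ for which the fractional part of $\sqrt{\log k}$ is less than $d$. This set has ordinary lower density zero.

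\begin{remark}{\rm
For a half-line, (iii) gives $q_*=1$, and recovery is possible at $q=1$ by Szeg\H{o}'s theorem. For $\Gamma=\{\pm(2k+1)^2\}$, uniqueness fails for $q=1$ and small $c$ by \cite[Theorem 4]{OU}. Together with (\ref{count}), this again gives $q_*=1$. So both outcomes occur at the critical order.}
\end{remark}

\subsubsection*{Sets with finite critical order}

\begin{definition}\label{defG}
Let $0<\e<1$. An integer $j\ge0$ is called an $\e$-gap scale if, for $J=[2^j,2^{j+1}]$ or for $J=[-2^{j+1},-2^j]$, there is a compact set $K\subset J$ such that
\[
|(E\cap J)\setminus K|\le|J|^{1-\e},\qquad \cp K\le(1-\e)\cp J .
\]
\end{definition}

\begin{theorem}\label{ThC}
The space $\X_\beta(q,c)$ is recoverable from $\Lambda$ for some $q>0$ if and only if, for some $\e\in(0,1)$, the $\e$-gap scales have positive upper density in the set of non-negative integers.
\end{theorem}

For example, the integers in $\bigcup_j[2^j,(1+\delta)2^j]$ form a set with finite critical order for any $\delta\in(0,1)$. Evenly spread observations behave differently.

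\begin{corollary}\label{CP}
If $\Gamma$ has a positive natural density on each of the two half-lines, then $q_*(\Lambda)=\infty$.
\end{corollary}

\subsubsection*{Explicit kernels and robustness of recovery}

For a finite non-empty set $A\subset\ZZ\setminus\{0\}$, let
\[
l_a=\prod_{b\in A\setminus\{a\}}\frac b{b-a},\qquad \mathcal L(A)=\sum_{a\in A}|l_a| .
\]
This is the Lebesgue constant of polynomial extrapolation from $A$ to the origin. Let $\Gamma_R=\{k\in\Gamma:0<|k|\le R\}$. For $R\ge2$ such that $\Gamma_R\ne\emptyset$, we set
\[
N(R)=\max\{\#A:\ A\subset\Gamma_R,\ \mathcal L(A)\le R\}.
\]

\begin{theorem}\label{ThN}
\begin{itemize}
\item[(i)] Let $n=N(R)$. There is a real polynomial $P$ of degree at most $n$ such that $P(0)=1$ and $|P|\le1/R$ on $\Gamma_R$. Let $L=n+2+\lceil10(n+2)\log(8R)\rceil$, and let
\[
H(z)=P(z)\Big(1+\frac{iz}{2R}\Big)^{-L},\qquad
\widehat x(0)=-\sum_{k\in\Lambda,\ 0<|k|\le R}e^{-i\beta k}H(k)\big(x(k)+\xi(k)\big).
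\]
Then, for all nonzero $x\in\ell_2$ and all $\xi\in\ell_\infty$, with an absolute constant $C$,
\[
|x(0)-\widehat x(0)|\le2R^{-1/2}\|x\|_{\ell_2}+R^{Cn}\big(e^{-\Phi_x(R)}+\|\xi\|_{\ell_\infty}\big).
\]
\item[(ii)] The critical order is determined by the formula
\[
\alpha(\Lambda)=\liminf_{R\to\infty}\frac{\log N(R)}{\log R}.
\]
\end{itemize}
\end{theorem}
It follows from this theorem and from (\ref{Phi}) below that, for every $q>q_*(\Lambda)$, these kernels recover $x(0)$ in the sense of Definition \ref{defR} when $R$ runs through a suitable sequence. The kernels do not depend on $q$ or $c$.

\section{Proofs}

The substitution $x(k)\mapsto e^{i\theta k}x(k)$ moves the point of degeneracy and preserves the support of $x$. We may therefore choose $\beta$ freely in each proof.

\subsubsection*{Special potentials}

Let
\[
\kappa(z)=\int_{-1/2}^{1/2}\log|z-t|\,dt-\log|z|,\qquad
\kappa_B(z)=\sum_{k\in B}\kappa(z-k),\quad B\subset\ZZ .
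\]
The function $\kappa(z)+\log|z|$ is continuous, and $\kappa(z)=O(|z|^{-2})$ at infinity. Separating the term of the integer nearest to $z$, we obtain that, with an absolute constant $C_0$,
\begin{equation}\label{kappa}
\Big|\kappa_B(z)-\log^+\frac1{\dist(z,B)}\Big|\le C_0,\qquad
\frac1{2\pi}\Delta\kappa_B=\mu_B-\sum_{k\in B}\delta_k .
\end{equation}

We will use the following case of the H\"ormander--Bombieri theorem \cite[Theorem 4.4.4]{Hor}. {\em If $\Psi$ is subharmonic in $\C$ and $e^{-2\Psi}$ is integrable near $z_0$, then there is an entire function $F$ such that}
\begin{equation}\label{Hor}
F(z_0)=1,\qquad \int_\C|F|^2e^{-2\Psi}(1+|z|^2)^{-3}\,d\mathrm{Area}<\infty .
\end{equation}
The combination of such estimates with smoothing of point masses is known from sampling theory \cite{BO}. For their use in problems of Beurling--Malliavin type, see \cite{Coh}.

\pf{Lemma \ref{LU}}
The evaluations $x\mapsto x(k)$ are bounded functionals on $\X_\beta(h)$. If uniqueness holds, then the evaluations at the points of $\Lambda$ span a dense subspace of the dual space. We choose a finite combination of them within $\e/2$ of the evaluation at $k$, and then choose $\rho$ with $\rho\sum|\lambda_s|\le\e/2$. The converse follows by taking $\xi=0$. $\Box$

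\pf{Lemma \ref{LA}}
The function $u$ is continuous because $\sigma$ has a bounded density. It is even in $y$ and non-decreasing in $|y|$, so $u\ge0$ in $\C$. It is harmonic off $\R$ and grows at most logarithmically, which gives (ii).

By Harnack's inequality, $1=u(0)\le M(r)\le\max_{|t|\le r}u(t+ir)\le Cu(ir)$. Also, $u(ir)\le1+\frac12\int_\R\log(1+r^2/t^2)dt=1+\pi r$. Jensen's formula gives $\sigma([-r,r])\log3\le M(3r)$. This proves (i).

If $|z|\ge3R$ and $|t|\le R$, then $|z-t|\ge|iR-t|$, so that $u(z)\ge u(iR)$. The remaining case of (iii) follows from Harnack's inequality. $\Box$

\pf{Lemma \ref{LS}}
If $\mu([-R,R])=0$, we take $\sigma=0$. Otherwise, consider the closed convex set of continuous functions $f:E\cap[-R,R]\to[0,1]$, and its mapping
\[
f\mapsto\min\{1,\,4\max(u_{f\mu},0)\}
\]
into itself. This mapping is continuous in the uniform norm, and its range is equicontinuous. By Schauder's theorem, it has a fixed point $f$. Let $\sigma=f\mu$. Then $f=1$ wherever $u_\sigma>1/4$, and $u_\sigma\ge0$ on the support of $\sigma$. The measure $\sigma$ is nonzero, since $u_0=1$. Hence $u_\sigma$ tends to $+\infty$ at infinity. It is harmonic off the support of $\sigma$, so $u_\sigma\ge0$ everywhere by the minimum principle. $\Box$

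\medskip
We call $u=u_\sigma$, with $\sigma$ from Lemma \ref{LS}, a {\em saturated potential for $R$}. For this function, we set
\[
Q=\{t\in[-R,R]:u(t)\le1/4\}.
\]
By Lemmas \ref{LA} and \ref{LS},
\begin{equation}\label{sat}
M(R)\le CW(R),\qquad |(E\cap[-r,r])\setminus Q|\le M(3r)\quad(0<r\le R).
\end{equation}
Let $V$ be the convolution of $(u-1/3)^+$ with a smooth radial probability density supported near the origin. Then $V$ is smooth and subharmonic. If the support is small enough, uniform continuity gives $(u-1/3)^+\le V\le(u-1/4)^+$ for $|z|\le R$. Hence
\begin{equation}\label{V}
V\ge0,\qquad V|_Q=0,\qquad \tfrac23M(r)\le\max_{|z|\le r}V(z)\le M(r)\quad(0<r\le R).
\end{equation}

\subsubsection*{The critical order}

\pf{Theorem \ref{ThW}(i)}
Let $\beta=0$, let $S=\{k\ne0:x(k)\ne0\}$, and let
\[
G(z)=\sum_{k\in\ZZ}\frac{x(k)}{z-k}.
\]
This is a nonzero meromorphic function. By the Cauchy--Schwarz inequality,
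$\log|G(z)|\le\log^+(1/\dist(z,S\cup\{0\}))+C$.
For $y>0$, we have $iG(z)=\int_0^\infty X(e^{i\omega})e^{i\omega z}d\omega$. Therefore
\begin{equation}\label{line}
-\log|G(z)|\ge\Phi_x(R)\quad\text{on the line }y=R .
\end{equation}

Let $p\ge-1$ be the order of $G$ at the origin, and let $v_0=\kappa_S-p\kappa-\log|G|$. The logarithmic singularities at the points of $S\cup\{0\}$ cancel. Thus $v_0$ is continuous with values in $(-\infty,\infty]$, and $v_0(0)<\infty$. By (\ref{kappa}), $v_0$ is bounded below and $\Delta v_0\le2\pi\mu_{S\cup\{0\}}$.

The set $B=(S\setminus\Gamma)\cup\{0\}$ is finite. Fix $\gamma\in\Gamma\setminus\{0\}$. The signed measure $\tau=(\#B)\mu_{\{\gamma\}}-\mu_B$ has zero mass, so its logarithmic potential is bounded and continuous. For a large constant $C$, the function $v_1=v_0+\int\log|z-t|\,d\tau(t)+C$ satisfies
\[
v_1\ge0,\qquad \Delta v_1\le2\pi(1+\#B)\mu,\qquad v_1\ge-\log|G|\ \text{ for }y\ge1 .
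\]
It is superharmonic for $y>0$. By (\ref{line}) and the minimum principle for functions bounded below in a strip, $v_1(z)\ge\Phi_x(R)y/R$ for $0\le y\le R$. Hence there is $\eta>0$, independent of $R$, such that $v(z)=\eta(v_1(z)+v_1(\bar z))$ satisfies
\begin{equation}\label{v}
v\ge0,\qquad v(0)\le\tfrac12,\qquad \Delta v\le2\pi\mu,\qquad
v(z)\ge\eta\,\Phi_x(R)|y|/R\quad(|y|\le R).
\end{equation}

We now compare $v$ with a saturated potential $u$ for $R$. The argument is a version of the lemma of Benedicks on harmonic measure in a slit square \cite[Lemma 7]{Ben}. Suppose that $\eta\Phi_x(R)\ge2M(R)$, and let
\[
w(z)=u(z)-\tfrac14-v(z)-M(R)R^{-2}\operatorname{Re}z^2 .
\]
This function is upper semicontinuous. It is subharmonic in $\{|z|<R\}\setminus Q$, since the Riesz measure of $u$ equals $\mu$ there. On $Q\subset\R$, we have $w\le0$. On the circle $|z|=R$, we have $\operatorname{Re}z^2=R^2-2y^2$, and hence
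\[
w\le-2M(R)|y|/R+2M(R)y^2/R^2\le0 .
\]
By the maximum principle, $w(0)\le0$. But $w(0)\ge1/4$ by (\ref{v}). This contradiction and (\ref{sat}) give $\Phi_x(R)\le2M(R)/\eta\le CW(R)$. $\Box$

\pf{Theorem \ref{ThW}(ii)}
Let $\beta=\pi$. For each $j$, choose an admissible $\sigma_j$ supported in $[-2^j,2^j]$ such that $u_{\sigma_j}(i2^j)\ge W(2^j)/2$. By Lemma \ref{LA}(iii), there is an absolute constant $C_1$ such that
\begin{equation}\label{uj}
C_1u_{\sigma_j}(z)\ge W(2^j)\quad\text{if }|y|\ge2^{j-1}\text{ or }|z|\ge3\cdot2^j .
\end{equation}
Choose $j_0\ge1$ with $C_1\sum_{j\ge j_0}\e_j\le1/2$, and choose a set $B\subset\Gamma$ of ten points. Let
\[
U=C_1\sum_{j\ge j_0}\e_ju_{\sigma_j},\qquad
\Psi(z)=\log|\sin\pi z|+\kappa_\Gamma(z)-U(z)-\frac12\int\log|z-t|\,d\mu_B(t).
\]
By Lemma \ref{LA}(i), the series converges locally uniformly. Thus $U$ is continuous, non-negative and subharmonic, with Riesz measure at most $\mu/2$. By (\ref{kappa}), $\Psi$ extends continuously to the points of $\Gamma$ and is subharmonic in $\C$. Near each $k\in\Lambda$, it equals $\log|z-k|+O(1)$. Since $|\sin\pi z|\le\pi e^{\pi|y|}\min(1,\dist(z,\ZZ))$, we have
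\[
\Psi(z)\le\pi|y|-U(z)-5\log(1+|z|)+C .
\]

Let $F$ be given by (\ref{Hor}) with $z_0=k_0$. It vanishes on $\Lambda$, because $|z-k|^{-2}$ is not integrable near $k$. The mean value inequality for $|F|^2$ on unit discs gives
\begin{equation}\label{F}
|F(z)|\le C(1+|z|)^{-2}\exp\Big(\pi|y|-\min_{|\zeta-z|\le1}U(\zeta)\Big).
\end{equation}
Let $x(k)=F(k)$. Then $x\in\ell_1$, $x|_\Lambda=0$, and $x(k_0)=1$. By the Paley--Wiener theorem, the Fourier transform of $F$ is supported in $[-\pi,\pi]$ and coincides there with $X(e^{i\omega})$. Shifting the contour, we obtain for every real $b$ that
\[
X(e^{i\omega})=\int_{\R+ib}F(z)e^{-i\omega z}dz,\qquad |\omega|\le\pi .
\]
Take $|b|=2^j$ with $j\ge j_0$ and $b\omega\le0$. By (\ref{uj}) and (\ref{F}),
\[
|X(e^{i\omega})|\le C\exp\big(2^j(\pi-|\omega|)-\e_jW(2^j)\big).
\]
They also give $|x(k)|\le C\exp(-\e_jW(2^j))$ for $|k|\ge2^{j+2}$. After multiplying $x$ by a small positive constant, we obtain (\ref{ext}) for all $j$, including the finitely many $j<j_0$. Finally, by periodicity, the integral defining $\Phi_x(2^j)$ is at most $(1-e^{-2\pi})^{-1}$ times the integral over $[0,2\pi]$. Since $2\pi(1-e^{-2\pi})^{-1}<e^2$, the last statement follows. This completes the proof of Theorem \ref{ThW}. $\Box$

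\pf{Theorem \ref{ThQ}}
For a nonzero $x\in\X_\beta(h)$, the Cauchy--Schwarz inequality on $(0,\pi]$ and the bound $\varphi(R)\le h(\pi)+\pi R$ give
\begin{equation}\label{Phi}
e^{-\Phi_x(R)}\le C\|x\|_h\big(e^{-\varphi(R)}+e^{-\pi R}\big)\le C\|x\|_he^{-\varphi(R)} .
\end{equation}
Hence (i) follows from Theorem \ref{ThW}(i) and Lemma \ref{LU}.

For (ii), take $x$ from Theorem \ref{ThW}(ii) with $\e_j=2\varphi(2^j)/W(2^j)$. Let $0<\omega<\pi$. Since $h$ is convex and non-increasing, $h(\omega)=\varphi(R)-R\omega$ for some $R\ge0$. If $R<1$, then $h(\omega)\le\varphi(1)$. If $2^j\le R<2^{j+1}$, then $h(\omega)\le2\varphi(2^j)-2^j\omega$. By (\ref{ext}), the function $|X(e^{i(\beta\pm\omega)})|e^{h(\omega)}$ is bounded, and so $x\in\X_\beta(h)$.

For the space $\X_\beta(q,c)$, the function $\varphi(R)$ is comparable to $R^{q/(q+1)}$ for $R\ge1$. Thus (i) applies if $q/(q+1)>\alpha(\Lambda)$, and (ii) applies if $q/(q+1)<\alpha(\Lambda)$. $\Box$

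\pf{Corollary \ref{CB}}
By duality, the polynomials fail to be dense exactly when there is a nonzero $x$ supported in $\Gamma$ such that $\sum|x(k)|^2e^{2|k|^a}<\infty$ and $X(e^{i\omega})$ vanishes at $\omega=0$ with all its derivatives.

For such $x$, the derivative of order $p\ge1$ is bounded by $C^pp^{p/a}$. Taylor's formula gives $|X(e^{i\omega})|\le(C|\omega|p^{1/q})^p$, where $q=a/(1-a)$. Taking $p$ to be the integer part of $(eC|\omega|)^{-q}$, we see that $x\in\X_0(q,c)$ for some $c>0$. By Theorem \ref{ThQ}, this is impossible if $a>\alpha(\Lambda)$.

If $a<b<\alpha(\Lambda)$, we apply Theorem \ref{ThW}(ii) with $\beta=0$ and $\e_j=2^{bj}/W(2^j)$. Then $|x(k)|\le\exp(-(|k|/8)^b)$ for $|k|\ge4$. Choosing $2^j\le1/|\omega|<2^{j+1}$ in (\ref{ext}) shows that $X$ vanishes at $\omega=0$ to infinite order. $\Box$

\subsubsection*{Logarithmic density}

Let
\[
\Theta(R)=\frac12\int_{E\cap\{1\le|t|\le R\}}\frac{dt}{|t|},\qquad\text{so that}\qquad
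\liminf_{R\to\infty}\frac{\Theta(R)}{\log R}=1-D(\Lambda).
\]

\pf{Theorem \ref{ThD}(i)}
We use Carleman's method \cite{Car}; logarithmic density arises here much as in Barry's theorem on the minimum modulus \cite{Bar}. Let $R\ge20$, and let $u$, $M$, $Q$, $V$ be as in (\ref{sat})--(\ref{V}). In the coordinates $z=e^{s+i\theta}$, set
\[
I(s)=\int_0^{2\pi}V^2d\theta,\qquad \nu(s)=\tfrac12\#\big(Q\cap\{e^s,-e^s\}\big)\in\{0,\tfrac12,1\}.
\]
Since $V^2$ is subharmonic, $I'\ge0$. By Wirtinger's inequality, $\int V_\theta^2d\theta\ge\nu^2I$. Since $V\ge0$ and $V_{ss}\ge-V_{\theta\theta}$,
\[
I''\ge2\int_0^{2\pi}(V_s^2+V_\theta^2)d\theta\ge2\int_0^{2\pi}(V_s^2+\nu^2V^2)d\theta\ge\max(\nu I,\,2\nu I').
\]
We claim that, for $s_1\le s_2$,
\begin{equation}\label{Carl}
I(s_2+1)\ge I(s_1)\exp\Big(2\int_{s_1}^{s_2}\nu\,ds-2\Big).
\end{equation}
This follows from monotonicity if the integral is at most $1$. Otherwise, choose $s'$ with $\int_{s_1}^{s'}\nu\,ds=1$. The inequality $I''\ge\nu I$ gives $I'(s')\ge I(s_1)$. The inequality $I''\ge2\nu I'$ gives $I'(s_2)\ge I'(s')\exp(2\int_{s'}^{s_2}\nu\,ds)$. By convexity, $I(s_2+1)\ge I'(s_2)$. This proves (\ref{Carl}).

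Let $r_0$ be the largest $r\in[1,R/20]$ such that $M(3r)\ge r/\log R$; the value $r=1$ has this property. By (\ref{sat}), $|(E\cap[-r,r])\setminus Q|\le r/\log R$ for $r_0<r\le R/20$. Integration by parts shows that the integral of $dt/|t|$ over $(E\setminus Q)\cap\{r_0\le|t|\le R\}$ is bounded by an absolute constant. Take $s_1=\log(6r_0)$ and $s_2=\log R-1$. Then
\[
\int_{s_1}^{s_2}\nu\,ds\ge\Theta(R)-\Theta(r_0)-C\ge\Theta(R)-\log r_0-C .
\]
By (\ref{V}) and the Poisson inequality for $V^2$, we have $I(s_1)\ge M(3r_0)^2/C$ and $I(s_2+1)\le2\pi M(R)^2$. Now (\ref{Carl}), (\ref{sat}) and the choice of $r_0$ give
\[
W(R)\ge\frac{e^{\Theta(R)}}{C\log R}.
\]
Hence $\alpha(\Lambda)\ge1-D(\Lambda)$. If $\X_\beta(q,c)$ is recoverable, then $q/(q+1)\ge\alpha(\Lambda)$ by Theorem \ref{ThQ}, and (i) follows. $\Box$

\pf{Theorem \ref{ThD}(ii)}
Let $a=q/(q+1)$ and $R_n=\exp(n!)$. Let $\Lambda$ be the union of the sets $\{k:R_n^a/\log^2R_n\le|k|\le2R_n\}$. Since $\sum_{m<n}\log R_m=o(\log R_n)$, we have $D(\Lambda)=1-a$. By (\ref{count}), $W(R_n)=o(R_n^a)$. It remains to apply Theorem \ref{ThQ}(i). $\Box$

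\pf{Theorem \ref{ThD}(iii)}
Let $\Sigma$ be one of the sets $\{0\}$, $[0,\infty)$, $(-\infty,0]$, $\R$, and let $d=0,\frac12,\frac12,1$, respectively. A non-negative harmonic function in $\C\setminus\Sigma$ satisfies $u(iT)\le CT^du(i)$ for $T>1$, with an absolute constant $C$. Indeed, $u$ is constant in the first case. The other cases follow from Harnack's inequality in a half-plane, after taking a square root if $\Sigma$ is a ray.

Let $C_2=2C$. For each $T>1$, there is $T'>T$ such that
\begin{equation}\label{ann}
u(iT)\le C_2T^du(i)
\end{equation}
for all non-negative harmonic functions in $\{1/T'<|z|<T'\}\setminus\Sigma$. Otherwise, we could normalize counterexamples by $u(iT)=1$, let $T'\to\infty$, and pass to a limit in the component containing $i$ by Harnack's theorem. The limit would contradict the preceding estimate.

Now let $\sigma$ be admissible and $u=u_\sigma$. Consider the integers $m\ge0$ with $T^{m+1}\le R$. For all but $o(\log R)$ of them, the annulus $\{T^m/T'<|z|<T^mT'\}$ contains no endpoint of a component of $E$. In such an annulus, $E$ coincides with one of the sets $\Sigma$, and (\ref{ann}) gives
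\[
\log u(iT^{m+1})-\log u(iT^m)\le\Theta(T^{m+1})-\Theta(T^m)+\log C_2 .
\]
For the other $m$, and for the last incomplete step, the increment is at most $\log T$ by Lemma \ref{LA}(ii). Summing and using $u(i)\le1+\pi$, we obtain
\[
\log W(R)\le\Theta(R)+\frac{\log C_2}{\log T}\log R+o(\log R).
\]
Since $T$ is arbitrary, $\alpha(\Lambda)\le1-D(\Lambda)$. Together with (i), this completes the proof of Theorem \ref{ThD}. $\Box$

\subsubsection*{Logarithmic capacity}

For a compact set $K\subset\R$ of positive capacity, let $\rho_K$ be its equilibrium measure. Its Green function with pole at infinity is
$g_K(z)=\int\log|z-t|\,d\rho_K(t)-\log\cp K\ge0$.
If $J\supset K$ is a segment, then $\rho_J$ is the arcsine distribution, and $g_J=0$ on $J$. By Fubini's theorem,
\begin{equation}\label{green}
\int g_K\,d\rho_J=\log\frac{\cp J}{\cp K}.
\end{equation}

\begin{lemma}\label{LC}
Let $0<\e<1$, let $J=[m-l,m+l]$, and let $K\subset J$ be compact with $\cp K\le(1-\e)\cp J$. Then every admissible $\sigma$ satisfies
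\[
u_\sigma(m+il)\le C\Big(\frac1l\int_Ju_\sigma(t)dt+\sigma(J\setminus K)\Big),
\]
where $C$ depends only on $\e$.
\end{lemma}

\pf{Lemma \ref{LC}}
We pass to $u(z)=u_\sigma(m+lz)$ and keep the notation $\sigma$ for its Riesz measure, so that $J=[-1,1]$. The statement becomes stronger when $K$ is enlarged. Replacing $K$ by a small closed neighbourhood in $J$ and adjoining a segment $[-1,b]$, we may assume that $K$ is a finite union of segments and $\cp K=(1-\e/2)\cp J\ge1/4$. Then $g_K$ is continuous, vanishes on $K$, and is at most $\log8<3$ in the closed unit disc. By (\ref{green}), $\int g_Kd\rho_J\ge\e/2$. The arcsine distribution has small mass near $\pm1$ and a bounded density elsewhere. Hence there is $\eta=\eta(\e)>0$ such that
\begin{equation}\label{eta}
\int_{-1+\eta}^{1-\eta}g_K(t)dt\ge\eta .
\end{equation}

In the unit disc, the function
\[
w(z)=u(z)+\int_{J\setminus K}\log\Big|\frac{1-sz}{z-s}\Big|\,d\sigma(s)
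\]
is harmonic off $K$, and $w\ge u\ge0$. For $|z|=1$ and real $s$, we have $|z-s|^2\le2(1+s^2)$. The Poisson formula therefore gives $u(z)\ge|y|u(i)/2$ on the unit circle.

Fix a real $t$ with $|t|\le1-\eta$, and let
\[
f(z)=g_K(z)-3\eta^{-2}\operatorname{Re}(z-t)^2=g_K(z)+3\eta^{-2}(2y^2-|z-t|^2).
\]
Then $f$ is harmonic off $K$, $f\le0$ on $K$, and $f\le6\eta^{-2}|y|$ on the unit circle. By the maximum principle, $u(i)f\le12\eta^{-2}w$ in the disc. At $z=t$, this reads $u(i)g_K(t)\le12\eta^{-2}w(t)$. We integrate in $t$ and use (\ref{eta}), together with the bound $\int_Jw\,dt\le\int_Ju\,dt+C\sigma(J\setminus K)$. $\Box$

\pf{Theorem \ref{ThC}}
By Theorem \ref{ThQ}, we have to show that the stated condition is equivalent to $\alpha(\Lambda)<1$.

{\em Sufficiency.} Let $\sigma$ be admissible, $u=u_\sigma$, and
\[
f(r)=\frac{u(ir)}r=\frac1\pi\int_\R\frac{u(t)}{t^2+r^2}dt .
\]
Let $j$ be an $\e$-gap scale, let $r=2^j$, and let $J$, $K$ be as in Definition \ref{defG}. The integral formula gives $r^{-2}\int_Ju\,dt\le C(f(r)-f(2r))$. Also, $\sigma(J\setminus K)\le r^{1-\e}$. By Lemma \ref{LC} and Harnack's inequality, $f(r)\le C(f(r)-f(2r)+r^{-\e})$. In other words,
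\[
f(2r)\le\vartheta f(r)+r^{-\e},\qquad\text{where }\vartheta=\vartheta(\e)\in(0,1).
\]
By assumption, there is $\delta>0$ such that, for infinitely many $n$, the interval $[\delta n,n)$ contains at least $\delta n$ such scales. Since $f$ is non-increasing and $f(1)\le1+\pi$, we obtain for these $n$ that
\[
f(2^n)\le(1+\pi)\vartheta^{\delta n}+\frac{2^{-\e\delta n}}{1-\vartheta}.
\]
The bound does not depend on $\sigma$, so it holds for $2^{-n}W(2^n)$. Hence $\alpha(\Lambda)<1$.

{\em Necessity.} Suppose that the $\e$-gap scales have density zero for every $\e$. Fix $\delta\in(0,1)$. Choose a power of two $T\ge32$ so large that $T/600\ge(2T)^{1-\delta}$ and $\e=T^{-2}\le\delta$. Let $R$ be large, and let $u$, $M$, $Q$, $V$ be as in (\ref{sat})--(\ref{V}).

Let $r\ge1$ be a power of two such that $2Tr\le R$ and $M(3Tr)\le r^{1-\e}$, and such that no $j$ with $r\le2^j<Tr$ is an $\e$-gap scale. We claim that
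\begin{equation}\label{step}
M(2Tr)\ge(2T)^{1-\delta}M(r).
\end{equation}
Write $M^*=M(2Tr)$. Let $J=\pm[2^j,2^{j+1}]$ with $r\le2^j<Tr$, and let $K=Q\cap J$. By (\ref{sat}), $|(E\cap J)\setminus K|\le|J|^{1-\e}$. Therefore $\cp K>(1-\e)\cp J$. On the circle $|z|=2Tr$, we have $g_K\ge g_{[-Tr,Tr]}\ge\log(2+\sqrt3)>1$. Since $V=0$ on $K$, the maximum principle gives $V\le M^*g_K$ inside this circle. The density of $\rho_J$ is at least $2/(\pi|J|)$, so (\ref{green}) gives $\int_JV\,dt\le\pi\e|J|M^*$. Summing over $J$, we obtain
\begin{equation}\label{mean}
\int_{-Tr}^{Tr}V(t)dt\le2rM(r)+2\pi\e TrM^* .
\end{equation}
In each half of the disc $|z|<Tr$, the harmonic measure of the semicircle is at most $2|z|/(Tr)$. Hence
\[
V(z)\le\frac1\pi\int_{-Tr}^{Tr}\frac{|y|V(t)}{|z-t|^2}dt+\frac{2|z|}{Tr}M^*,\qquad |z|<Tr,\quad y\ne0 .
\]
We average this over the disc $|z|\le24r$. The mean of $1/(\pi|z-t|)$ over this disc is at most $1/(24r)$. Since $V$ is non-negative and subharmonic, its maximum for $|z|\le r$ is at most four times its mean. By (\ref{V}) and (\ref{mean}),
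\[
\frac23M(r)\le\frac13M(r)+\Big(\frac{\pi\e T}3+\frac{192}T\Big)M^* .
\]
Thus $M(r)\le600M^*/T$, which proves (\ref{step}).

Let $r_m=(2T)^m$, and let $m_1$ be the largest integer with $r_{m_1+2}\le R$. Let $m_0$ be the largest $m\le m_1$ such that $M(r_{m+2})\ge r_m^{1-\e}$; the value $m=0$ has this property. By our assumption on the gap scales, (\ref{step}) applies to $r=r_m$ for all but $o(\log R)$ of the integers $m\in(m_0,m_1]$. Since $M$ is non-decreasing,
\[
M(R)\ge M(r_{m_0+2})\,(2T)^{(1-\delta)(m_1-m_0)-o(\log R)}\ge R^{1-\delta-o(1)} .
\]
By (\ref{sat}), $\alpha(\Lambda)\ge1-\delta$. Since $\delta$ is arbitrary, this completes the proof of Theorem \ref{ThC}. $\Box$

\pf{Corollary \ref{CP}}
Suppose that, for some $\e$, there are infinitely many $\e$-gap scales. We may assume that the corresponding segments $J$ lie on one half-line, where $\Gamma$ has density $d>0$. Map $J$ affinely onto $[-1,1]$, and let $K_j$ be the image of $K\cap E$. The indicators $\mathbb I_{K_j}$ converge weakly in $L_2(-1,1)$ to the constant $d$.

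Let $f$ be a bounded probability density on $[-1,1]$. Then $f\,\mathbb I_{K_j}/d\to f$ weakly. The masses converge, and so do the logarithmic energies, since the kernel $\log|s-t|$ is square integrable. By truncating the arcsine density, we can make the energy of $f$ arbitrarily close to the equilibrium energy. Hence $\cp K_j\to\cp[-1,1]$, which contradicts Definition \ref{defG}. It remains to apply Theorem \ref{ThC}. $\Box$

\subsubsection*{The recovering kernels}

\pf{Theorem \ref{ThN}(i)}
The real polynomials of degree at most $n$ with $P(0)=1$ form an affine space of dimension $n$. Each condition $|P(k)|\le1/R$, $k\in\Gamma_R$, defines a convex subset of it. Any $n$ of these conditions are satisfied by a product of factors $1-z/k$. If $A\subset\Gamma_R$ has $n+1$ points, then $\mathcal L(A)>R$. The polynomial with the values $P(a)=\operatorname{sign}(l_a)/\mathcal L(A)$ on $A$ has $P(0)=\sum l_aP(a)=1$, and it satisfies the corresponding $n+1$ conditions. By Helly's theorem, some $P$ satisfies all the conditions.

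Lagrange interpolation at the origin and at $n$ points of $\Gamma_R$ has nonzero integer denominators. Hence
\[
|P(z)|\le(n+1)(|z|+R)^n\le(2|z|+2R)^n .
\]
For real $t$, let $w=(1+t^2/(4R^2))^{1/2}$. Both $|P(t)|$ and $|P(t+iR)|$ are at most $(8Rw)^n$. If $|t|>R$, then $\log w>1/10$, and the choice of $L$ gives $|H(t)|\le(8Rw)^{-2}\le(4t)^{-2}$. Also, $H(0)=1$, and $|H|\le1/R$ on $\Gamma_R$. Therefore
\begin{equation}\label{H}
\sum_{k\in\Gamma_R}|H(k)|^2+\sum_{|k|>R}|H(k)|^2\le\frac4R,\qquad \sum_{|k|\le R}|H(k)|\le R^{Cn}.
\end{equation}
Further, $|1+i(t+iR)/(2R)|\ge w/2$, so that $|H(t+iR)|\le(8R)^n2^Lw^{-2}$.

Let $\widetilde H(\omega)=\frac1{2\pi}\int_\R H(t)e^{i\omega t}dt$. The only pole of $H$ is $2iR$, so $\widetilde H(\omega)=0$ for $\omega<0$. Shifting the contour to $\R+iR$ gives $|\widetilde H(\omega)|\le R^{Cn}e^{-R\omega}$ for $\omega>0$. By Fourier inversion,
\[
\Big|\sum_{k\in\ZZ}e^{-i\beta k}H(k)x(k)\Big|
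=\Big|\int_0^\infty\widetilde H(\omega)X(e^{i(\beta+\omega)})d\omega\Big|\le R^{Cn}e^{-\Phi_x(R)} .
\]
The identity holds for finitely supported $x$ and extends to $\ell_2$ by continuity. Together with (\ref{H}), this proves (i). $\Box$

\pf{Theorem \ref{ThN}(ii)}
Let $A\subset\Gamma_R$ be such that $\#A=N(R)$ and $\mathcal L(A)\le R$. Let $p(z)=\prod_{a\in A}(1-z/a)$. Then $1/p(z)=\sum_{a\in A}l_a/(1-z/a)$, and so $|p(z)|\ge R^{-2}\dist(z,A)$. By (\ref{kappa}), the function
\[
u=\log|p|+\kappa_A+2\log R+C_0
\]
is non-negative, and $1\le u(0)\le C\log R$. It equals $u(0)+\int\log|1-z/t|\,d\mu_A(t)$. Hence the measure $\mu_A/u(0)$ is admissible. It is supported in $[-R-1,R+1]$, and therefore
\begin{equation}\label{WN}
W(R+1)\ge\frac{N(R)\log\sqrt2}{u(0)}\ge\frac{N(R)}{C\log R}.
\end{equation}

For the opposite bound, we may assume that $0\in\Gamma$, since this affects neither $W$ nor $N$. Take $x$ from Theorem \ref{ThW}(ii) with $k_0=0$ and $\e_j=(j+1)^{-2}$. Apply part (i) with $\xi=0$ and $R=2^j$. Then $\widehat x(0)=0$, so for large $j$ we have
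\[
\tfrac12|x(0)|\le\exp\big(CjN(2^j)-(j+1)^{-2}W(2^j)+2\big).
\]
Hence $W(2^j)\le Cj^3N(2^j)$. Since $W$ and $N$ are non-decreasing, this and (\ref{WN}) complete the proof of Theorem \ref{ThN}. $\Box$

\begin{thebibliography}{99}
\bibitem{Bar} Barry, P. D. (1963). On a theorem of Besicovitch. {\em Quart. J. Math. Oxford} 14, 293--302.
\bibitem{Ben} Benedicks, M. (1980). Positive harmonic functions vanishing on the boundary of certain domains in $\R^n$. {\em Ark. Mat.} 18, 53--72.
\bibitem{BO} Berndtsson, B., Ortega-Cerd\`a, J. (1995). On interpolation and sampling in Hilbert spaces of analytic functions. {\em J. Reine Angew. Math.} 464, 109--128.
\bibitem{BM} Beurling, A., Malliavin, P. (1967). On the closure of characters and the zeros of entire functions. {\em Acta Math.} 118, 79--93.
\bibitem{BKS} Borichev, A., Kononova, A., Sodin, M. (2019). Notes on the Szeg\H{o} minimum problem. I. Measures with deep zeroes. arXiv:1902.00874.
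\bibitem{BS} Borichev, A., Sodin, M. (2000). Krein's entire functions and the Bernstein approximation problem. arXiv:math/0007008.
\bibitem{dB} de Branges, L. (1959). The Bernstein problem. {\em Proc. Amer. Math. Soc.} 10, 825--832.
\bibitem{Car} Carleman, T. (1933). Sur une in\'egalit\'e diff\'erentielle dans la th\'eorie des fonctions analytiques. {\em C. R. Acad. Sci. Paris} 196, 995--997.
\bibitem{Coh} Cohen, A. (2023). Fractal uncertainty in higher dimensions. arXiv:2305.05022.
\bibitem{D12} Dokuchaev, N. (2012). Predictors for discrete time processes with energy decay on higher frequencies. {\em IEEE Trans. Signal Process.} 60, 6027--6030.
\bibitem{D18} Dokuchaev, N. (2018). On recovery of sequences from subsequences: the case of non-periodic spectrum gaps. arXiv:1803.07073.
\bibitem{D19} Dokuchaev, N. (2019). On recoverability of discrete time signals from sparse observations. arXiv:1905.02905.
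\bibitem{Hor} H\"ormander, L. (1990). {\em An Introduction to Complex Analysis in Several Variables}, 3rd ed. North-Holland.
\bibitem{Kh} Khabibullin, B. N. (2011). Distribution of zero subsequences for Bernstein space and criteria of completeness for exponential system on a segment. arXiv:1104.2683.
\bibitem{Lev} Levin, B. Ya. (1964). {\em Distribution of Zeros of Entire Functions}. American Mathematical Society.
\bibitem{Man} Mandelbrojt, S. (1935). {\em S\'eries de Fourier et classes quasi-analytiques de fonctions}. Gauthier-Villars.
\bibitem{OU} Olevskii, A., Ulanovskii, A. (2019). On Szeg\"o--Kolmogorov prediction theorem. arXiv:1912.10665.
\bibitem{Pol} Poltoratski, A. (2011). Bernstein's problem on weighted polynomial approximation. arXiv:1110.2540.
\bibitem{Rak} Rakhmanov, E. A. (1996). Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable. {\em Sb. Math.} 187, 1213--1228.
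\bibitem{Ran} Ransford, T. (1995). {\em Potential Theory in the Complex Plane}. Cambridge University Press.
\end{thebibliography}
\end{document}
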